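# Exact rate and limit law for cross-validation in structural analysis of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferraty, Martínez-Calvo and Vieu select a partition of a functional sample, and one bandwidth per class, by cross-validation. Their main theorem says that the ratio between the resulting mean integrated squared error and the optimal one tends to 1. Under differentiability conditions on the small ball probabilities, this paper gives the exact rate of that convergence and its limit law, which is a weighted sum of squares of independent Chernoff variables. The partition which is eventually selected is also identified. The results include infinite dimensional models where the optimal error decreases only logarithmically; there the ratio approaches 1 at rate $n^{-2/3+o(1)}$.

**Key Words:** Functional data; Cross-validation; Second order optimality; Cube root asymptotics; Hidden structure detection.

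## 1 INTRODUCTION

Nonparametric regression with a functional covariate (Ferraty and Vieu 2006) deals with the model
$$Y=r(X)+\epsilon,$$
where $X$ takes its values in a separable Hilbert space $\mathcal H$, $Y$ is real, $\mathbb E(\epsilon|X)=0$ and $\mathbb E(\epsilon^2|X)=\sigma^2(X)$. To reveal hidden structures, Ferraty, Martínez-Calvo and Vieu (technical report, FMCV below) split the curves into classes, smooth each class with its own bandwidth, and choose all parameters by cross-validation (CV). Their Theorem 5.1 states that this choice is asymptotically optimal for the mean integrated squared error (MISE).

That statement is of first order, like those of Härdle and Marron (1985), Rachdi and Vieu (2007) and Ait-Saïdi et al. (2008). More recently, Chagny and Roche (2016) and Chowdhury and Chaudhuri (2016) obtained adaptive rates for other selectors, and Lee et al. (2026) found the first order limit of the multifold CV bandwidth on manifolds. Second order results are classical for scalar data and smooth kernels, where differentiating the criterion gives a Gaussian limit for the bandwidth (Hall and Marron 1987; Härdle et al. 1988). That method is not available here, because the kernels of FMCV satisfy $K(1)>0$, which makes the criterion discontinuous.

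It is shown below that the jumps of the criterion add up to a Brownian motion, which leads to cube root asymptotics in the sense of Chernoff (1964) and Kim and Pollard (1990). The closest earlier work is Maillard (2021), who obtained a Brownian approximation of hold-out and incomplete $V$-fold criteria for series density estimators. No limit law for CV with functional covariates seems to have been known.

The partitions are those of FMCV. Their Hölder condition, entropy condition, polynomial bounds on small ball probabilities and bound on the number of candidates are not needed. In exchange, the small ball conditions are assumed in differentiated form and the kernel is $C^2$ on its support, so that the curvature of the MISE can be computed.

Sections 2 and 3 present the method and the notation. Section 4 expands the MISE with two derivatives, and Section 5 contains the main theorem. The proofs are gathered in Sections 6 and 7.

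## 2 RECALLING THE METHODOLOGY

### 2.1 Kernel nonparametric estimates

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Denote by $\mu$ the law of $X$ and by $\mathcal C$ its support. For each $\upsilon\in\Upsilon$, a structural function $\tilde\Psi$ and sets $\mathcal E^\upsilon_s$ define classes $A_s^\upsilon=\{x\in\mathcal C:\tilde\Psi(x)\in\mathcal E_s^\upsilon\}$, $1\le s\le N$. Given $\mathbf h=(h_1,\dots,h_N)$, and with $0/0=0$, the estimate is
$$\hat r^{\upsilon}(x)=\sum_{s=1}^N\frac{\sum_iY_i\,\mathbb I_{A_s^\upsilon}(X_i)K(\|X_i-x\|/h_s)}{\sum_iK(\|X_i-x\|/h_s)}.$$
The case $N=1$, which is allowed, is the usual functional kernel estimate. The errors are $\mathrm{ISE}(\upsilon,\mathbf h)=\int(\hat r^\upsilon-r)^2d\mu$ and $\mathrm{MISE}(\upsilon,\mathbf h)=\mathbb E\,\mathrm{ISE}(\upsilon,\mathbf h)$.

### 2.2 The cross-validation method

With $\hat r^{\upsilon,(-j)}$ computed without the $j$th observation, put
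$$\mathrm{CV}(\upsilon,\mathbf h)=\frac1n\sum_{j=1}^n\big(Y_j-\hat r^{\upsilon,(-j)}(X_j)\big)^2.$$
The pair $(\upsilon_{\rm CV},\mathbf h_{\rm CV})$ is any measurable choice which minimizes CV up to $1/n$, over $\upsilon\in\Upsilon$ and bandwidths in a search set $H_n'$.

## 3 SOME NOTATIONS

### 3.1 The general setting

Throughout, $p$ is an arbitrary even integer, $\|\cdot\|_p$ is the $L^p$ norm, $\delta>0$ is arbitrarily small and $n$ is large. The constants in $\lesssim$ and $\asymp$ may depend on $p$ and $\delta$, but not on $n$ or the bandwidths. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. The assumptions are the following.

**(A.1)** $\mathcal C$ is compact. For each $\upsilon$ the classes are non-empty and form a partition of $\mathcal C$. The distance between distinct classes is bounded below, uniformly in $\upsilon$.

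**(A.2)** $r$ and $\sigma$ are continuous on $\mathcal C$, $\sigma>0$, and $\sup_x\mathbb E(|Y|^p|X=x)<\infty$ for every $p$.

**(A.3)** $K$ is positive and $C^2$ on $[0,1]$, and vanishes elsewhere.

**(A.4)** There is a continuous increasing function $\phi$, with $\phi(0)=0$, whose inverse $h(\cdot)$ is $C^2$ on some $(0,m_0]$. As $m\to0$, $mh'/h\to\alpha\in[0,\infty)$ and $m^2h''/h\to\alpha(\alpha-1)$. For each $x\in\mathcal C$, the law of $T_x=\phi(\|X-x\|)$ has a density $f(x,\cdot)$ on $[0,m_0]$, which is $C^1$ on $(0,m_0]$. Uniformly in $x$,
$$f(x,m)\to f(x),\qquad m\,\partial_mf(x,m)\to0,$$
where $f$ is continuous and positive.

**(A.5)** The functions $\psi_l(x,m)=\mathbb E((Y-r(x))^l|T_x=m)$, $l=1,2$, are $C^1$ in $m\in(0,m_0]$. Uniformly in $x$, as $m\to0$,
$$\partial_m\psi_1(x,m)/b'(m)\to\beta(x),\qquad m\,\partial_m\psi_2(x,m)\to0.$$
Here $\beta$ is bounded and $\int_A\beta^2d\mu>0$ for every class $A$. The function $b$ is $C^1$, $b(0+)=0$, $b'$ is positive and regularly varying at $0$ with index $\eta-1\ge-1$, and $\lambda(m)=2mb(m)b'(m)$ is nondecreasing.

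Condition (A.1) is what FMCV derive from their (H.1)–(H.4). By compactness it allows only finitely many distinct partitions. Conditions (A.4) and (A.5) are differentiated, uniform versions of conditions of the kind used by Ferraty et al. (2007).

Define $m_n$ by $nm_n\lambda(m_n)=1$ and put $k_n=nm_n$. Then
$$\frac{mb'(m)}{b(m)}\to\eta,\qquad m_n=n^{-\frac1{1+2\eta}+o(1)},\qquad 1\lesssim k_nb^2(m_n)\lesssim n^\delta,\qquad \frac{k_n}{\log n}\to\infty.\tag{3.1}$$
The first three relations follow from Karamata's theorem (Bingham et al. 1987). The last one holds because $\lambda(m)\log(1/m)\le2\int_m^{\sqrt m}\lambda(y)\,dy/y\le2b^2(\sqrt m)\to0$. Hence the next condition can always be met.

**(A.6)** $H_n=\{h:m_n^-\le\phi(h)\le m_n^+\}$, where $(\log n)/n\ll m_n^-\ll m_n\ll m_n^+\ll1$.

Bandwidths will be parametrized by $t=\log\phi(h)\in\mathcal T_n=[\log m_n^-,\log m_n^+]$, and $t_n=\log m_n$. Put
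$$M_0=\int_0^1y^\eta K(y^\alpha)dy,\qquad M_l=\int_0^1K^l(y^\alpha)dy\ \ (l=1,2),\qquad \ell_a(w)=\int_1^wy^{a-1}dy.$$
For a class $A$, or for $A=\mathcal C$, define
$$B_A=\frac{M_0^2}{M_1^2}\int_A\beta^2d\mu,\qquad V_A=\frac{M_2}{M_1^2}\int_A\frac{\sigma^2}fd\mu,\qquad \Gamma_A=\frac{8K^2(1)}{M_1^2}\int_A\frac{\sigma^4}fd\mu,$$
$$w_A=(V_A/B_A)^{1/(1+2\eta)},\qquad a_A=(1+2\eta)V_A/2.$$
Finally, let $\mathcal I(\upsilon)=\sum_sB_{A_s^\upsilon}\,\ell_{2\eta}(w_{A_s^\upsilon})$.

### 3.2 Two particular scenarios

*(a) Curves on a manifold.* $\mathcal C$ is a smooth compact $d$-dimensional submanifold of $\mathcal H$ without boundary, $\mu$ has a smooth positive density, and $r$ and $\sigma$ are smooth. The classes are unions of connected components.

*(b) Curves with infinitely many random phases.* $\mathcal H=L^2[0,1]$ and
$$X(y)=G+\sqrt2\sum_{j\ge1}j^{-1}\cos(2\pi jy+\vartheta_j),\qquad Y=c_G\cos\vartheta_1+\sigma_G\,\epsilon_0.$$
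The level $G$ takes finitely many values, the $\vartheta_j$ are uniform on $[0,2\pi]$, $\epsilon_0$ is standard normal, and all these variables are independent. Moreover $c_G\ne0$ and $\sigma_G>0$. The classes are defined through $\tilde\Psi(x)=\int_0^1x$.

**Proposition 3.1.** *In scenario (a), (A.4) and (A.5) hold with $\alpha=1/d$, $\eta=2/d$ and $b(m)=m^{2/d}$, provided the resulting $\beta$ vanishes identically on no class. In scenario (b), they hold with $\alpha=\eta=0$ and $b(m)=(\log 1/m)^{-2}$.*

## 4 MEAN SQUARE BEHAVIOUR OF THE KERNEL ESTIMATE

By (A.1) and (A.6), on $A_s^\upsilon$ the estimate $\hat r^\upsilon$ equals the usual kernel estimate with bandwidth $h_s$. Write $\hat r_t$ for the latter, and put
$$R^\circ_A(t)=\int_A(\hat r_t-r)^2d\mu,\qquad R_A(t)=\mathbb E R^\circ_A(t).$$
Then $\mathrm{MISE}(\upsilon,\mathbf h)=\sum_sR_{A_s^\upsilon}(\log\phi(h_s))$.

**Theorem 4.1.** *Under (A.1)–(A.6), uniformly in $t=\log m\in\mathcal T_n$,*
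$$\begin{aligned}R_A(t)&=(B_A+o(1))\,b^2(m)+(V_A+o(1))/(nm),\\ R_A'(t)&=(B_A+o(1))\,\lambda(m)-(V_A+o(1))/(nm),\\ R_A''(t)&=(2\eta B_A+o(1))\,\lambda(m)+(V_A+o(1))/(nm).\end{aligned}$$

**Corollary 4.1.** *Under the same assumptions:*

*(i) $R_A$ decreases up to a point $t_A^*$ and then increases. Moreover $e^{t_A^*}\sim w_Am_n$ and $R_A(t_A^*)\sim(1+2\eta)B_Aw_A^{2\eta}b^2(m_n)$.*

*(ii) The excess $R_A(t_A^*+u)-R_A(t_A^*)$ equals $(a_A+o(1))u^2/(ne^{t_A^*})$ when $u\to0$. It is $\asymp u^2/k_n$ for $|u|\le1$, and it is at least $n^{-\delta}R_A(t_A^*+u)$ for $|u|\ge1$.*

*(iii) $k_n\{\min_{\mathbf h\in H_n^N}\mathrm{MISE}(\upsilon,\mathbf h)-R_{\mathcal C}(t_n)\}\to B_{\mathcal C}-V_{\mathcal C}+(1+2\eta)\mathcal I(\upsilon)$.*

## 5 ASYMPTOTIC STUDY OF THE CV CRITERION

### 5.1 Technical assumptions

Let $(\upsilon^*,\mathbf h^*)$ minimize the MISE over $\Upsilon\times H_n^N$, with minimal value $\mathrm{MISE}^*$. Two more conditions are used.

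**(A.7)** $H_n'\subset H_n$, and every point of $\mathcal T_n$ is within $o(m_n^{1/3})$ of $\log\phi(H_n')$, uniformly.

**(A.8)** All minimizers of $\mathcal I$ induce the same partition $\{A_1,\dots,A_N\}$.

Thus $H_n'$ can be the whole interval $H_n$ or a grid of polynomial size. Under (A.8), bandwidths and constants are indexed by $s$ instead of $A_s$, and
$$\rho_n=\frac1{n\,m_n^{1/3}\,b^2(m_n)},\qquad c_s=\frac{\{\Gamma_s^2/(a_sw_s)\}^{1/3}}{(1+2\eta)\sum_lB_lw_l^{2\eta}}>0.$$
By (3.1), $\rho_n=m_n^{2/3}n^{o(1)}$. Let $Z_1,\dots,Z_N$ be independent copies of the Chernoff variable $Z=\arg\min_z\{\mathbb W(z)+z^2\}$, where $\mathbb W$ is a two-sided standard Brownian motion.

### 5.2 Exact rate of optimality of the cross-validated parameters

The next theorem is the main result.

**Theorem 5.1.** *Assume (A.1)–(A.8).*

*(i) Almost surely, for $n$ large, both $\upsilon_{\rm CV}$ and $\upsilon^*$ induce the partition $\{A_1,\dots,A_N\}$.*

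*(ii) Jointly in distribution,*
$$m_n^{-1/3}\Big(\frac{\phi(h_{s,\rm CV})}{\phi(h_s^*)}-1\Big)\longrightarrow\Big(\frac{w_s\Gamma_s}{a_s^2}\Big)^{1/3}Z_s,\qquad1\le s\le N,$$
$$\frac1{\rho_n}\Big(\frac{\mathrm{MISE}(\upsilon_{\rm CV},\mathbf h_{\rm CV})}{\mathrm{MISE}^*}-1\Big)\longrightarrow\sum_{s=1}^Nc_sZ_s^2.\tag{5.1}$$

*(iii) All moments converge in (5.1), and $\mathrm{MISE}(\upsilon_{\rm CV},\mathbf h_{\rm CV})/\mathrm{MISE}^*=1+O(n^\delta\rho_n)$ a.s.*

**Remark 5.1.** In scenario (a), $\rho_n\asymp n^{-2d/(3d+12)}$. For $d=1$ this is $n^{-2/15}$, slower than the rate $n^{-1/5}$ known for smooth kernels (Härdle et al. 1988). In scenario (b),
$$\mathrm{MISE}^*\asymp(\log n)^{-4},\qquad\rho_n\asymp n^{-2/3}(\log n)^{7/3}.$$
There $n\phi(h_s^*)\asymp(\log n)^5$, so the optimal bandwidths lie outside the range allowed by condition (H.11) of FMCV.

**Remark 5.2.** Minimizing $\mathcal I$ amounts to maximizing the Rényi divergence of order $1/(1+2\eta)$ of the bias shares $(B_{A_s^\upsilon}/B_{\mathcal C})_s$ from the variance shares $(V_{A_s^\upsilon}/V_{\mathcal C})_s$. For $\eta=0$ this is the Kullback–Leibler divergence. In that case all partitions have asymptotically equivalent minimal MISE, by Corollary 4.1(i). First order optimality then says nothing about $\upsilon_{\rm CV}$, whereas Theorem 5.1(i) determines its partition.

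### 5.3 Additional asymptotics

The first complement allows ties between partitions. The second concerns the actual loss and risk of the selected estimate.

**Theorem 5.2.** *Under (A.1)–(A.7), w.o.p., and hence almost surely for $n$ large, $\upsilon_{\rm CV}$ minimizes $\mathcal I$ and*
$$\mathrm{MISE}(\upsilon_{\rm CV},\mathbf h_{\rm CV})/\mathrm{MISE}^*\le1+n^\delta m_n^{1/2}.$$

**Theorem 5.3.** *Under (A.1)–(A.8),*
$$\frac{\mathbb E\,\mathrm{ISE}(\upsilon_{\rm CV},\mathbf h_{\rm CV})}{\mathrm{MISE}^*}=1+\rho_n\Big(\mathbb EZ^2\sum_sc_s+o(1)\Big),$$
*and $\{\mathrm{ISE}(\upsilon_{\rm CV},\mathbf h_{\rm CV})-\inf_{\Upsilon\times H_n^N}\mathrm{ISE}\}/(\rho_n\mathrm{MISE}^*)$ converges in distribution to $\sum_sc_sZ_s^2$.*

## 6 PROOFS OF RESULTS OF SECTIONS 3 AND 4

### 6.1 Proof of Proposition 3.1

*(a)* Take $\phi(h)=h^d$. The Morse lemma with parameter $x$ gives local coordinates in which the distance to $x$ is the Euclidean norm. So the integral of a smooth function over the ball of radius $h$ is $h^d$ times a smooth even function of $h$. Hence $f(x,m)$ and $\psi_l(x,m)$ are smooth functions of $h^2=m^{2/d}$, with bounds uniform in $x$. This gives the claim.

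*(b)* Given that $X$ has the same level as $x$, $\|X-x\|^2$ is distributed as $D=\sum_jU_j/j^2$, where $U_j=2-2\cos\vartheta_j$. Take $\phi(h)=\mathbb P(D\le h^2)$ near $0$. Then $f(x,m)$ is the probability of the level of $x$. By symmetry, $\psi_1=-\frac12r(x)\mathbb E(U_1|D)$, and $\psi_2-\sigma^2(x)$ is a combination of $\mathbb E(U_1|D)$ and $\mathbb E(U_1^2|D)$ with bounded coefficients depending only on $x$.

As in Davis and Resnick (1991), tilt the law by $e^{-\xi D}$ and let $\xi\to\infty$. Write $y$ and $\varsigma^2$ for the tilted mean and variance of $D$. Riemann sums in $j/\sqrt\xi$ give, with $c_0=-\int_0^\infty\log\mathbb Ee^{-U_1/x^2}dx$,
$$-\log\mathbb Ee^{-\xi D}\sim c_0\xi^{1/2},\qquad y\sim c_0\xi^{-1/2}/2,\qquad\varsigma^2\sim c_0\xi^{-3/2}/4.$$
For $z\ge1$, consider the law of $zU_1$ under the tilt $e^{-zU_1}$. Together with their Gamma$(1/2)$ limit, these laws form a family of densities which is compact in $L^1$, with bounded moments and variances bounded below. The Bessel bound $|\mathbb Ee^{-\zeta U_1}|\lesssim|\zeta|^{-1/2}$ for $\mathrm{Re}\,\zeta\ge0$ shows that their characteristic functions are uniformly $O(|\omega|^{-1/2})$. They are therefore bounded by $(1+c\omega^2)^{-1/4}$ for some $c>0$.

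Apply this bound to the terms $2\le j\le\sqrt\xi$. Lyapunov's theorem and Fourier inversion show that the tilted density of $(D-U_1-y)/\varsigma$ converges to the standard normal density, uniformly and with all derivatives.

Let $g$ be the tilted density of $D-U_1$. The original density of $D$ at $y'$ is $\mathbb E(e^{-\xi D})e^{\xi y'}\mathbb E_\xi g(y'-U_1)$. Since $\xi\varsigma\to\infty$, the mass $m=\mathbb P(D\le y)$ satisfies
$$dm/dy\sim\xi m,\qquad d^2m/dy^2\sim\xi^2m,\qquad\log(1/m)\sim c_0\xi^{1/2}/2.$$
As $h=\sqrt y$ and $\xi y\to\infty$, (A.4) holds with $\alpha=0$.

Next, $\mathbb E(U_1^l|D=y')=\mathbb E_\xi[U_1^lg(y'-U_1)]/\mathbb E_\xi g(y'-U_1)$. If $U,\tilde U$ are independent tilted copies of $U_1$, the derivative at $y'=y$ is
$$\frac{\mathbb E_\xi\big[(U^l-\tilde U^l)\{g'(y-U)g(y-\tilde U)-g'(y-\tilde U)g(y-U)\}\big]}{2\{\mathbb E_\xi g(y-U)\}^2}\sim\frac{\mathrm{Cov}_\xi(U^l,U)}{\varsigma^2},$$
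by the mean value theorem and the convergence just proved. So $m\partial_m\mathbb E(U_1^l|D)$ is equivalent to a positive multiple of $\xi^{-l-1/2}$, hence of $(\log1/m)^{-2l-1}$. This proves (A.5), with $\beta$ a non-zero multiple of $r$. □

### 6.2 Proof of Theorem 4.1

It suffices to expand the mean squared error at $x$, uniformly in $x$, and to integrate over $A$. Put $k=nm$, $\dot b=mb'(m)$ and $c=\psi_1(x,m)$. By continuity of $r$ and $\sigma$, $\psi_1\to0$ and $\psi_2\to\sigma^2(x)$ uniformly. Hence $c=b(m)(\beta(x)+o(1))$.

Use the bandwidth $h(mz)$, with $z$ near 1. An observation with $T_x=my$, $y\le z$, has weight $\kappa=K(h(my)/h(mz))$. By (A.4), $\kappa$ and its first two $z$-derivatives converge boundedly to those of $K((y/z)^\alpha)$.

Let $e$ be the weighted mean of the variables $Y_i-r(x)-c$, with $e=0$ if the ball is empty. The mean squared error is
$$c^2+2c\,\mathbb Ee+\mathbb Ee^2+(r^2(x)-c^2)\,\mathbb P(T_x>mz)^n.$$
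The last term and its first two derivatives are exponentially small in $k$. Given $T_x=my$, the first two moments of $Y-r(x)-c$ are $\dot b\,p_1(y)$ and $p_2(y)$, where
$$p_1(y)=(\psi_1(x,my)-c)/\dot b,\qquad p_2(y)=\psi_2(x,my)-2c\psi_1(x,my)+c^2.$$
By (A.5), $p_1\to\beta(x)\ell_\eta$ and $p_2\to\sigma^2(x)$, with one derivative, locally uniformly in $y>0$. On $(0,2]$, $p_2$ is bounded and $|p_1(y)|\lesssim y^{-1/4}$ by Potter's bounds. Put
$$I_0=\int_0^zk(1-e^{-\xi\kappa/k})f(x,my)\,dy,\qquad I_l=\int_0^z\kappa^le^{-\xi\kappa/k}p_l(y)f(x,my)\,dy\quad(l=1,2).$$
Apply the identities $D^{-l}=\int_0^\infty\xi^{l-1}e^{-\xi D}d\xi$, $l=1,2$, to the denominator of $e$ divided by $k$. Independence gives exactly
$$\mathbb Ee=\dot b\int_0^\infty I_1\Big(1-\frac{I_0}n\Big)^{n-1}d\xi,$$
$$\mathbb Ee^2=\frac1k\int_0^\infty\xi I_2\Big(1-\frac{I_0}n\Big)^{n-1}d\xi+\frac{n-1}n\,\dot b^2\int_0^\infty\xi I_1^2\Big(1-\frac{I_0}n\Big)^{n-2}d\xi.$$
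Differentiate $I_0,I_1,I_2$ twice in $z$ by Leibniz' rule. Since $\kappa=K(1)$ at $y=z$, only one derivative of $p_l$ and of $f(x,m\,\cdot)$ appears. Thus, for fixed $\xi$ and with two $z$-derivatives,
$$I_0\to\xi f(x)M_1z,\qquad I_1\to f(x)M_1z\,\beta(x)g(z),\qquad I_2\to f(x)\sigma^2(x)M_2z,$$
where $g(z)=M_1^{-1}\int_0^1K(y^\alpha)\ell_\eta(zy)dy$.

Because $K$ is bounded below on $[0,1]$, one has $I_0\gtrsim\min(\xi,k)$, and the derivatives of $I_0$ are $O(\xi)$. Also $I_1,I_2$ and their derivatives are $O(e^{-\xi/(Ck)})$. As $k+\xi/k\ge2\sqrt\xi$, all three integrands and their first two derivatives are dominated by $C(1+\xi)^3e^{-\sqrt\xi/C}$. By dominated convergence, the mean squared error is
$$\big(c+\dot b\,\beta(x)g(z)\big)^2+\frac{M_2\sigma^2(x)}{M_1^2f(x)\,kz}$$
plus a remainder which is $o(\lambda(m)+1/k)$ at $z=1$, together with two derivatives.

Finally, $g'(z)=(M_0/M_1)z^{\eta-1}$ and $1+\eta g(z)=(M_0/M_1)z^\eta$. The three expansions follow from $\dot b=(\eta+o(1))b$, $\lambda=2b\dot b$ and $\partial_t=z\partial_z$. □

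### 6.3 Proof of Corollary 4.1

The function $\lambda$ is regularly varying with index $2\eta$, and $\lambda(m_n)=1/k_n$. By Theorem 4.1,
$$k_n\{R_A(t_n+u)-R_A(t_n)\}\to V_A(e^{-u}-1)+B_A\ell_{2\eta}(e^u),$$
locally uniformly and with two derivatives. The limit has a positive second derivative. It is minimal at $u=\log w_A$, with value $B_A-V_A+(1+2\eta)B_A\ell_{2\eta}(w_A)$ and second derivative $2a_A/w_A$.

By monotonicity, $nm\lambda(m)\ge m/m_n$ for $m\ge m_n$, and the reverse holds for $m\le m_n$. So $R_A'(t_n+u)$ has the sign of $u$ once $|u|$ exceeds a constant. This proves everything except the last part of (ii).

For $|u|\ge1$ the excess is $\gtrsim1/k_n\gtrsim n^{-\delta/2}R_A(t_A^*)$, by (3.1). Since $R_A(t_A^*+u)$ is the sum of the excess and $R_A(t_A^*)$, that part follows too. □

## 7 PROOFS OF RESULTS OF SECTION 5

Put
$$\hat R_A(t)=\frac1n\sum_j\mathbb I_A(X_j)\big\{(Y_j-\hat r_t^{(-j)}(X_j))^2-\epsilon_j^2\big\},\qquad F_A=n(\hat R_A-R_A),\qquad F^\circ_A=n(R_A^\circ-R_A).$$
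Then $\mathrm{CV}=n^{-1}\sum_j\epsilon_j^2+\sum_s\hat R_{A_s^\upsilon}$. For each class $A$, let $\hat t_A$ minimize $\hat R_A$ over the search set up to $1/n$. When $A$ belongs to the selected partition, $\hat t_A$ is taken to be the selected value. With $\tau=\tau_A=e^{t_A^*/3}$, define
$$\hat z_A=\frac{\hat t_A-t_A^*}\tau,\qquad\Lambda_A(z)=n\tau\{R_A(t_A^*+\tau z)-R_A(t_A^*)\},\qquad S_A(z)=\tau\{F_A(t_A^*+\tau z)-F_A(t_A^*)\}.$$
Define $S_A^\circ$ from $F_A^\circ$ in the same way.

### 7.1 Proof of Theorem 5.1

Part (i) follows from Corollary 4.1(iii) and Theorem 5.2, whose proof does not use the present theorem. The latter also shows that, w.o.p.,
$$nm_n^{1/3}\{\mathrm{MISE}(\upsilon_{\rm CV},\mathbf h_{\rm CV})-\mathrm{MISE}^*\}=\sum_s(m_n^{1/3}/\tau_{A_s})\,\Lambda_{A_s}(\hat z_{A_s}).$$
Here $m_n^{1/3}/\tau_{A_s}\to w_s^{-1/3}$, so (ii) follows from Lemma 7.1 and Corollary 4.1(i). On the exceptional event the left side is $O(n)$. By Lemma 7.1(i) it is therefore bounded in every $L^p$. This gives the convergence of moments, and the almost sure bound follows by Markov's inequality and the Borel–Cantelli lemma. □

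### 7.2 Proof of Theorem 5.2

By Lemma 7.1(i), all the $\hat t_A$ are w.o.p. within a bounded distance of $t_n$. In that range, Lemma 7.2 and (3.1) give $\sup|F_A(t)-F_A(t_n)|\le n^{\delta/2}m_n^{-1/2}$ w.o.p. The sum $\sum_sF_{A_s^\upsilon}(t_n)$ does not depend on $\upsilon$.

Compare CV at the selected point with CV at a point of the search set next to $(\upsilon^*,\mathbf h^*)$. By (A.7) and Corollary 4.1(ii), this gives
$$k_n\{\mathrm{MISE}(\upsilon_{\rm CV},\mathbf h_{\rm CV})-\mathrm{MISE}^*\}\lesssim n^{\delta/2}m_n^{1/2}\qquad\text{w.o.p.}$$
The bound on the ratio follows because $k_n\mathrm{MISE}^*\gtrsim1$. The right side tends to $0$, so Corollary 4.1(iii) excludes every partition which does not minimize $\mathcal I$. □

### 7.3 Proof of Theorem 5.3

Summing (7.1) below over dyadic ranges of $z$ shows that $\sup_{|z|\le1/\tau}|S_A^\circ(z)|/(1+z^2)\to0$ in every $L^p$. The moments of $\sup\mathrm{ISE}$ grow at most polynomially, so the exceptional events of Lemma 7.1(i) and Theorem 5.2 are negligible. Hence $S_A^\circ(\hat z_A)\to0$ in $L^1$, and
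$$\mathrm{ISE}(\upsilon_{\rm CV},\mathbf h_{\rm CV})-\mathrm{ISE}(\upsilon^*,\mathbf h^*)=\mathrm{MISE}(\upsilon_{\rm CV},\mathbf h_{\rm CV})-\mathrm{MISE}^*+o_{L^1}(\rho_n\mathrm{MISE}^*).$$
Taking expectations and using Theorem 5.1(iii) gives the first claim.

The proofs of Lemma 7.1(i) and Theorem 5.2 control $F_A$ only through Lemma 7.2, which also covers $F_A^\circ$. So a minimizer of ISE up to $1/n$ uses the optimal partition w.o.p., and its rescaled coordinates $z_A^\circ$ are tight. Since $\Lambda_A\ge0$ and $S_A^\circ(z_A^\circ)=o_P(1)$, it follows that $\mathrm{ISE}(\upsilon^*,\mathbf h^*)-\inf\mathrm{ISE}=o_P(\rho_n\mathrm{MISE}^*)$. This gives the second claim. □

### 7.4 Technical lemmas

Besides the inequalities of Bernstein and Rosenthal, three known results are used. Below, $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Euclidean, Frobenius and operator norms.

- **(R.1)** (Boucheron et al. 2005, Theorem 2.) Let $H$ be a function of independent variables, and let $H^{(i)}$ be its value when the $i$th one is replaced by an independent copy. Then $\|H-\mathbb EH\|_p\lesssim\|\{\sum_i(H-H^{(i)})^2\}^{1/2}\|_p$.
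- **(R.2)** (Whittle 1960.) If $\epsilon$ has independent centred coordinates with uniformly bounded moments of order $2p$, then $\|a^\top\epsilon\|_p\lesssim|a|$ and $\|\epsilon^\top Q\epsilon-\mathbb E\epsilon^\top Q\epsilon\|_p\lesssim\|Q\|_F$.
- **(R.3)** (de Jong 1987, Theorem 5.2.) Suppose in addition that the variances are 1, that $Q$ is symmetric with zero diagonal, and that $\|Q\|_{op}/\|Q\|_F\to0$. Then $\epsilon^\top Q\epsilon/(\sqrt2\|Q\|_F)$ converges in law to $N(0,1)$.

The index $A$ is dropped when only one class is involved.

#### 7.4.1 Formulation and Proof of Lemma 7.1

**Lemma 7.1.** *Assume (A.1)–(A.7).*

*(i) $|\hat t_A-t_A^*|\le1$ w.o.p., and $\hat z_A$ and $\Lambda_A(\hat z_A)$ are bounded in every $L^p$.*

*(ii) $(\hat z_A,\Lambda_A(\hat z_A))$ converges in law to $((\Gamma_A/a_A^2)^{1/3}Z,\ (\Gamma_A^2/a_A)^{1/3}Z^2)$. For disjoint classes the convergence is joint and the limits are independent.*

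*Proof.* Take $t_0$ in the search set with $t_0-t^*=o(\tau)$. By the definition of $\hat t$ and Corollary 4.1(ii),
$$n\{R(\hat t)-R(t^*)\}\le|F(\hat t)-F(t_0)|+o(1/\tau).$$
Cover $\mathcal T_n$ by $O(\log n)$ unit intervals and apply Lemma 7.2 to each. Since $nR(t)\gtrsim e^{-t}$ and $R$ is monotone on each side of $t^*$, the variable
$$\Xi=\sup_t|F(t)-F(t_0)|/(nR(t))^{1/2}$$
satisfies $\|\Xi\|_p\lesssim n^\delta$. If $|\hat t-t^*|>1$, then Corollary 4.1(ii) and $nR\gtrsim\tau^{-3}$ force $\Xi\gtrsim n^{-\delta}\tau^{-3/2}$. This lower bound exceeds a fixed positive power of $n$, so $|\hat t-t^*|\le1$ w.o.p.

Let $I\subset[-1/\tau,1/\tau]$ be an interval of length $l\ge1/(n\tau)$. Near $t^*$ one has $nR\lesssim n^\delta\tau^{-3}$, so Lemma 7.2 gives
$$\|\mathrm{osc}_IS\|_p\lesssim\sqrt l+o(1)(1+l),\qquad\|\mathrm{osc}_IS^\circ\|_p\le o(1)(1+l).\tag{7.1}$$
Also $\Lambda(z)\asymp z^2$ for $|z|\le1/\tau$. Multiply the first inequality of this proof by $\tau$ and apply Markov's inequality. This yields
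$$\mathbb P(2^j\le|\hat z|<2^{j+1},\ |\hat z|\le1/\tau)\lesssim2^{-jp}.$$
Both $|\hat z|$ and $\Lambda(\hat z)$ are always $O(n)$, so (i) follows.

With $p>2$ and $l$ small, (7.1) shows that $S$ is asymptotically equicontinuous on compact sets. By Lemma 7.3 and Corollary 4.1(ii), $S+\Lambda$ converges weakly, uniformly on compact sets, to $\Gamma^{1/2}\mathbb W(z)+az^2$. This continuous process has an a.s. unique minimizer, distributed as $(\Gamma/a^2)^{1/3}Z$ by Brownian scaling.

By (A.7) and equicontinuity, the value of $S+\Lambda$ at the tight point $\hat z$ exceeds its infimum over any fixed compact set by at most $o_P(1)$. The argmax continuous mapping argument (Kim and Pollard 1990, Theorem 2.7) gives the convergence of $\hat z$, and $\Lambda(\hat z)=a\hat z^2+o_P(1)$. Applying it to the sum of the processes over disjoint classes gives the joint statement. □

#### 7.4.2 Formulation and Proof of Lemma 7.2

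The remaining lemmas share the following notation. Fix $t=\log m$ and $t+u$ in $\mathcal T_n$, with $1/(2n)\le u\le1$. Let $\Delta$ denote the increment from $t$ to $t+u$, and put
$$k=nm,\qquad\bar b=b(m)+(\log n/k)^{1/2}.$$
The symbol $\zeta_n$ denotes a deterministic sequence tending to $0$, independent of $t$ and $u$. It is taken larger than $\bar b$ and than the moduli of continuity of $r$ and $f$ at $h(m_n^+)$.

Add independent copies $X_{i'}$ of $X$, where $i'=n+i$ and $1\le i\le n$. For distinct $i,j\le2n$ define
$$\nu_{ji}=\mathbb I\{\phi(\|X_i-X_j\|)\le me^u\},\qquad\chi_{ji}=\mathbb I\{m<\phi(\|X_i-X_j\|)\le me^u\},$$
with $\nu_{jj}=\chi_{jj}=0$. Given $X_j$, their means are $O(m)$ and $O(um)$. Put $n_j=\sum_i\chi_{ji}$ and $\theta_j=u+n_j/k$. By (A.3) and (A.4), the weights $K_{ji}=K(\|X_i-X_j\|/h)$, with $K_{jj}=0$, satisfy
$$\Delta K_{ji}=K(1)\chi_{ji}+O(u)\nu_{ji}.\tag{7.2}$$
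For $j\le n$ let
$$U_j=(D_j,P_j,W_j)=\sum_{i\le n,\,i\ne j}\big(K_{ji},\ K_{ji}(r(X_i)-r(X_j)),\ K_{ji}^2\sigma^2(X_i)\big),$$
and let $U_{j'}$ be the same sum with the centre $X_j$ replaced by $X_{j'}$.

One has $\mathbb E(D_j|X_j)=k(M_1f(X_j)+o(1))$ and $|\mathbb E(P_j|X_j)|\lesssim kb(m)$. Since $k\gg\log n$, Bernstein's inequality gives, for any prescribed $q$, a design event $\Omega$ with $\mathbb P(\Omega^c)\lesssim n^{-q}$ on which, for all $j\le2n$,
$$\sum_i\nu_{ji}\lesssim k,\qquad D_j\asymp k,\qquad|P_j|\lesssim k\bar b,\qquad D_j(t)=kM_1f(X_j)(1+O(\zeta_n)).\tag{7.3}$$
The two middle relations hold at both $t$ and $t+u$. All variables estimated below have $L^{2p}$ norms bounded by a fixed power of $n$. Taking $q$ large, the contribution of $\Omega^c$ to their $L^p$ norms is negligible, so pathwise bounds are only needed on $\Omega$.

**Lemma 7.2.** *Let $I\subset\mathcal T_n$ be an interval of length $u\in[1/n,1]$ containing $t=\log m$, and let $\mathrm{osc}_I$ denote the oscillation over $I$. Then*
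$$\|\mathrm{osc}_IF_A\|_p\lesssim(u/m)^{1/2}+n^\delta\{u\,(nR_A(t))^{1/2}+1\}.$$
*The same bound holds for $F_A^\circ$, with the first term multiplied by $\zeta_n$.*

*Proof.* One may assume that $p$ is large. Bisect $I$ repeatedly until the cells have length between $1/(2n)$ and $1/n$. By Lemma 7.4, the largest increment at level $l$ has $L^p$ norm
$$\lesssim2^{l/p}\{2^{-l/2}(u/m)^{1/2}+2^{-l}\sqrt n\,u\bar b+1\}.$$
Since $\bar b^2\lesssim R(t)\log n$, the sum over $l$ obeys the stated bound.

Now consider a final cell, with $\theta_j$ computed for that cell. By (7.2) and (7.3), throughout the cell the normalized weights at $X_j$ differ from their initial values by $O(\theta_j)$ in $\ell^1$. Therefore
$$\mathrm{osc}\,(n\hat R)\lesssim(1+\max_iY_i^2)\sum_j\theta_j.$$
By (A.2) and Lemma 7.5, this has $L^p$ norm $O(n^{\delta/2})$.

The same holds for $nR^\circ$, which is the conditional expectation, given the data, of the sum of squared errors at $n$ new independent centres. It then holds for $nR=\mathbb E\,nR^\circ$. Taking the maximum over the cells costs a factor $(2n)^{1/p}\le n^{\delta/2}$. □

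#### 7.4.3 Formulation and Proof of Lemma 7.3

**Lemma 7.3.** *For disjoint classes, the joint finite dimensional distributions of the $S_A$ converge to those of independent processes $\Gamma_A^{1/2}\mathbb W_A$.*

*Proof.* By Lemma 7.4, the increment of $S_A$ over a fixed interval of length $l$ is $\tau\mathcal U+o_P(1)$, with $u=\tau l$ and $m\sim\tau^3$. Given the design, the variance of $\tau\mathcal U$ is
$$\frac{8\tau^2K^2(1)}{k^2M_1^2}\sum_{i,j\le n}\mathbb I_A(X_j)\chi_{ji}\frac{\sigma^2(X_i)\sigma^2(X_j)}{f(X_i)f(X_j)}.$$
The sum has mean $(1+o(1))\,n^2um\int_A(\sigma^4/f)\,d\mu$ and variance $O(n^2um+n^3u^2m^2)$. Since $n^2um\to\infty$, the display tends to $\Gamma_Al$ in probability.

Consider a non-trivial linear combination of such terms, over disjoint intervals and disjoint classes. It is a quadratic form in the variables $\epsilon_i/\sigma(X_i)$, with a symmetric matrix and zero diagonal. Different terms involve different pairs $\{i,j\}$, so their conditional variances add up. By (7.3), the absolute row sums of the matrix are $O(\tau)$, so its operator norm tends to $0$. Apply (R.3) conditionally on the design and conclude by the Cramér–Wold device. □

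#### 7.4.4 Formulation and Proof of Lemma 7.4

The next lemma is the key step. It shows that small increments of the criterion are governed by the pairs which cross the edge of the kernel.

**Lemma 7.4.** *Let*
$$\mathcal U=-\frac{2K(1)}{kM_1}\sum_{i,j\le n}\mathbb I_A(X_j)\chi_{ji}\frac{\epsilon_i\epsilon_j}{\{f(X_i)f(X_j)\}^{1/2}}.$$
*Then $\|\mathcal U\|_p\lesssim(u/m)^{1/2}$ and*
$$\|\Delta F_A-\mathcal U\|_p+\|\Delta F_A^\circ\|_p\lesssim\zeta_n(u/m)^{1/2}+\sqrt n\,u\bar b+1.$$

*Proof.* Define $\gamma_j=\bar b\theta_j+|\Delta P_j|/k$ for $j\le n$, and $\gamma_j=\bar b\theta_j$ for $j>n$. By Lemma 7.5, terms of order $|\gamma|$ are admissible errors. Note that $|\theta|^2/k\le|\gamma|^2$. By (7.3), the symmetric matrix $\mathcal N=(\nu_{ji}/k)$ has bounded row sums, hence bounded operator norm.

For $i,j\le n$ put $L_{ji}=\mathbb I_A(X_j)K_{ji}/D_j$ and $g_j=\mathbb I_A(X_j)P_j/D_j$. Let $\mathbb E_X$ denote expectation given the design. On $\Omega$,
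$$n\hat R=|g+L\epsilon|^2-2\epsilon^\top(g+L\epsilon)=H+2(L^\top g-g)^\top\epsilon+(\epsilon^\top Q\epsilon-\mathbb E_X\epsilon^\top Q\epsilon),$$
where $Q=L^\top L-2L$ and $H=\mathbb E_X\,n\hat R$.

*The quadratic term.* At both endpoints, $L$ has entries $O(1/k)$ and bounded row and column sums, so $\|L\|_{op}\lesssim1$. By (7.2), $|\Delta U_j|\lesssim k\theta_j$ and
$$\Delta L_{ji}=J_{ji}+O(\nu_{ji}\theta_j/k),\qquad J_{ji}=\mathbb I_A(X_j)K(1)\chi_{ji}/D_j(t).$$
Thus $\|\Delta L-J\|_F^2\lesssim|\theta|^2/k$. The column sums $d_i=\sum_j|\Delta L_{ji}|$ satisfy $d_i\lesssim\theta_i+(\mathcal N\theta)_i$, so $|d|\lesssim|\theta|$.

Column $i$ of $L^\top\Delta L$ has supremum norm $O(d_i/k)$ and $\ell^1$ norm $O(d_i)$, with $L$ taken at either endpoint. Therefore $\|\Delta(L^\top L)\|_F^2\lesssim|\theta|^2/k$, and
$$\|\Delta Q+2J\|_F\lesssim|\gamma|.$$
The matrix of $\mathcal U$ agrees with $-2J$ up to entrywise factors $1+O(\zeta_n)$. Also $\|J\|_F\lesssim(\sum_jn_j)^{1/2}/k$, whose $L^p$ norm is $O((u/m)^{1/2})$ by Lemma 7.5. Hence (R.2) gives the bound on $\mathcal U$, and shows that the increment of the quadratic term is $\mathcal U$ plus an admissible error.

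*The linear term.* One has $|g_j|\lesssim\bar b$ and $|\Delta g_j|\lesssim\gamma_j$. Thus $|\Delta(L^\top g-g)|\lesssim|\gamma|+\bar b|d|\lesssim|\gamma|$, and (R.2) applies again.

*The design term.* On $\Omega$, $H=\sum_{j\le n}\mathbb I_A(X_j)\Phi(U_j)$, where $\Phi(D,P,W)=(P^2+W)/D^2$. All points at which $\Phi$ is evaluated below lie in a box $D\asymp k$, $|P|\lesssim k\bar b$, $|W|\lesssim k$. On this box,
$$|\nabla\Phi|\lesssim\bar b/k,\qquad|\partial_P^2\Phi|\lesssim k^{-2},$$
and all other second derivatives are $O(\bar b/k^2)$.

Replace $X_i$ by $X_{i'}$. The term $j=i$ of $\Delta H$ changes by $O(\bar b\theta_i+\bar b\theta_{i'})$. For $j\ne i$, $U_j$ changes by a vector $y_j$ with
$$|y_j|\lesssim\nu_{ji}+\nu_{ji'},\qquad|\Delta y_j|\lesssim\chi_{ji}+\chi_{ji'}+u(\nu_{ji}+\nu_{ji'}).$$
The mean value theorem, applied once for $\Delta y_j$ and twice for the remaining mixed difference, gives
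$$|\Delta\{\Phi(U_j+y_j)-\Phi(U_j)\}|\lesssim\frac{\bar b}k|\Delta y_j|+|y_j|\frac{|\Delta P_j|+\bar b|\Delta U_j|}{k^2}\lesssim\frac{\bar b|\Delta y_j|+|y_j|\gamma_j}k.$$
Summing over $j$,
$$|\Delta H-\Delta H^{(i)}|\lesssim\gamma_i+\gamma_{i'}+(\mathcal N\gamma)_i+(\mathcal N\gamma)_{i'}.$$
The sum of the squares over $i$ is $O(|\gamma|^2)$. By (R.1), $\Delta H-\mathbb E\Delta H$ is admissible.

*The mean.* $\mathbb E\hat R$ is the risk $R$ for sample size $n-1$. At a fixed $x$, the conditional mean squared error is bounded. Outside an event of probability $O(1/n)$ it equals $\Phi(U)$, with $U$ in the box above. One more observation falls in the ball with probability $O(m)$, and then changes $\Phi(U)$ by $O(1/k)$. Hence $n|\mathbb E\hat R-R|\lesssim1$, which completes the bound for $F$.

*The process $F^\circ$.* Index the rows of $L$ and $g$, and the sums $U_j$, by $n$ new independent centres, keeping the $n$ observations as columns. Then $F^\circ$ is the conditional expectation, given the data, of $|g+L\epsilon|^2-\mathbb E|g+L\epsilon|^2$.

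Define $\nu$, $\chi$ and $\theta$ on the $4n$ points formed by the observations, the centres and their copies, and include $|\Delta P_j|/k$ in $\gamma_j$ for the centres only. The first three steps apply with $Q=L^\top L$ and linear coefficient $2L^\top g$, so $J$ does not enter $\Delta Q$. In the design term, resampling a centre changes only its own term, and resampling an observation produces only mixed differences. Jensen's inequality ends the proof. □

#### 7.4.5 Formulation and Proof of Lemma 7.5

**Lemma 7.5.** *With $\gamma$ as in the preceding proof,*
$$\Big\|\sum_jn_j\Big\|_p\lesssim nku,\qquad\big\||\gamma|\,\mathbb I_\Omega\big\|_p\lesssim\sqrt n\,u\bar b+\zeta_n(u/m)^{1/2}.$$

*Proof.* Suppose first that $ku\ge1$. Given $X_j$, $n_j$ is binomial with mean $O(ku)$, so $\|n_j\|_p\lesssim ku$. Also, given $X_j$, $\Delta P_j$ is a sum of independent terms. By (7.2) and (A.5) its mean is $O(kub(m))$, and for $l=2,p$ each term has $l$th absolute moment $O(\zeta_n^lum)$. Rosenthal's inequality gives
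$$\|\Delta P_j\|_p\lesssim kub(m)+\zeta_n(ku)^{1/2}.$$
Both claims follow by Minkowski's inequality, since $n/k=1/m$.

Suppose now that $ku<1$. Expand the $p$th power of $\sum_jn_j^2=\sum_{j,i,l}\chi_{ji}\chi_{jl}$. Each term defines a graph with $a$ vertices and $c\le p$ connected components. There is no isolated vertex, so $a-c\ge c$. Integrating along a spanning forest bounds the mean of the term by $C(um)^{a-c}$.

There are boundedly many shapes of graphs, each with $O(n^a)$ labellings. Since $nku\ge1$, each shape contributes
$$O\big(n^c(ku)^{a-c}\big)=O\big((nku)^c\big)=O\big((nku)^p\big).$$
So $\|\sum_jn_j^2\|_p\lesssim nku$, which implies the first claim.

On $\Omega$, (7.2) gives $\gamma_j\lesssim\zeta_n\theta_j$. Finally, $|\theta|^2\lesssim nu^2+k^{-2}\sum_jn_j^2$, and this has $L^p$ norm $O(nu/k)=O(u/m)$. The second claim follows. □

## REFERENCES

Ait-Saïdi, A., Ferraty, F., Kassa, R., and Vieu, P. (2008), "Cross-validated estimations in the single-functional index model," *Statistics*, 42, 475–494.

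Bingham, N., Goldie, C., and Teugels, J. (1987), *Regular Variation*, Cambridge University Press.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005), "Moment inequalities for functions of independent random variables," *Annals of Probability*, 33, 514–560.

Chagny, G., and Roche, A. (2016), "Adaptive estimation in the functional nonparametric regression model," *Journal of Multivariate Analysis*, 146, 105–118.

Chernoff, H. (1964), "Estimation of the mode," *Annals of the Institute of Statistical Mathematics*, 16, 31–41.

Chowdhury, J., and Chaudhuri, P. (2016), "Convergence rates for kernel regression in infinite dimensional spaces," arXiv:1610.09957.

Davis, R., and Resnick, S. (1991), "Extremes of moving averages of random variables with finite endpoint," *Annals of Probability*, 19, 312–328.

de Jong, P. (1987), "A central limit theorem for generalized quadratic forms," *Probability Theory and Related Fields*, 75, 261–277.

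Ferraty, F., Martínez-Calvo, A., and Vieu, P., "Theoretical advances for cross-validation procedures in structural analysis of functional data," technical report.

Ferraty, F., Mas, A., and Vieu, P. (2007), "Nonparametric regression on functional data: inference and practical aspects," *Australian & New Zealand Journal of Statistics*, 49, 267–286.

Ferraty, F., and Vieu, P. (2006), *Nonparametric Functional Data Analysis*, New York: Springer.

Hall, P., and Marron, J. (1987), "Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation," *Probability Theory and Related Fields*, 74, 567–581.

Härdle, W., Hall, P., and Marron, J. (1988), "How far are automatically chosen regression smoothing parameters from their optimum?," *Journal of the American Statistical Association*, 83, 86–95.

Härdle, W., and Marron, J. (1985), "Optimal bandwidth selection in nonparametric regression function estimation," *Annals of Statistics*, 13, 1465–1481.

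Kim, J., and Pollard, D. (1990), "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

Lee, J., Ryu, S., Lee, J., and Jeon, J. M. (2026), "Pointwise confidence intervals and bandwidth selection for kernel density and regression estimation on Riemannian manifolds," arXiv:2612.43616.

Maillard, G. (2021), "Local asymptotics of cross-validation in least-squares density estimation," arXiv:2106.09962.

Rachdi, M., and Vieu, P. (2007), "Nonparametric regression for functional data: automatic smoothing parameter selection," *Journal of Statistical Planning and Inference*, 137, 2784–2801.

Whittle, P. (1960), "Bounds for the moments of linear and quadratic forms in independent variables," *Theory of Probability and Its Applications*, 5, 302–305.
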